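# Mixture density estimation with annealed stagewise optimization of the empirical risk

Claude

*Autonomous unpublished manuscript*

**Abstract** We estimate a multivariate density by a convex combination of $M$ dictionary elements, each found by one search of the dictionary. For such an estimator Klemelä (2007) bounded the $L_2$ risk by the bias, a global empirical process term, and an approximation term of order $1/M$. We change the weights that guide the searches and prove an oracle inequality, with leading constant one, in which both remainders are reduced. The empirical process term is localized, and $1/M$ is replaced by a squared entropy number of $M$-point convex hulls. If the Kolmogorov widths of the dictionary are of order $m^{-\alpha}$, the approximation term is of order $M^{-1-2\alpha}$, and this is optimal. For a $V$-dimensional base class the risk falls from $n^{-1/2}$ to the minimax order $n^{-(V+2)/(2V+2)}$, while the number of stages falls from $n^{1/2}$ to the smallest possible order $n^{V/(2V+2)}$. For every dictionary of $N$ densities bounded above and below, the estimator is minimax up to a factor $\sqrt{\log N}$ and a nearly parametric remainder.

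**Keywords** Convex aggregation · Cutting planes · Greedy algorithms · Metric entropy · Oracle inequalities

## 1 Introduction

Let $X^1,\dots,X^n\in\mathbf R^d$ be independent observations with an unknown density $f$. We want to estimate $f$ by a mixture of a few elements of a dictionary $\mathcal D$. When $d$ is large the dictionary is large too, and the expensive operation is to search it for a new component. We therefore ask how small the risk can be after $M$ searches.

Klemelä (2007) adds one component at a time, with the prescribed weight $2/(k+2)$ at stage $k$. His Theorem 1 states that the resulting estimator $\tilde f_n$ satisfies

$$
E_f\|\tilde f_n-f\|_2^2\le \inf_{g\in\operatorname{co}(\mathcal D)}\|g-f\|_2^2+4E_f\sup_{\phi\in\mathcal D}|\nu_n(\phi)|+\frac{4B_2^2}{M+1}+\epsilon. \tag{1}
$$

Here $\nu_n$ is the centered empirical measure, $B_2=\sup_{\phi\in\mathcal D}\|\phi\|_2$, and $\epsilon$ is the tolerance of the searches. The bound does not decrease faster than $n^{-1/2}+M^{-1}$, however regular the dictionary is.

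The variance term in (1) can be improved by localization, which is a known technique. The real obstacle is the term $1/M$, which the estimator of (1) can incur even with three dictionary elements (Section 4.3). We define a stagewise estimator which removes this obstacle. In effect, (1) holds for the new estimator after any subspace of moderate dimension has been projected out of the dictionary. The estimator does not need to know the subspace, or any entropy or smoothness index.

Much is known about the statistical error when the cost of optimization is ignored. Rigollet and Tsybakov (2007) treat convex aggregation in $L_2$, Nguyen et al. (2025) treat least squares estimators of mixtures, and Compton et al. (2026) treat finite dictionaries in the Hellinger distance. The rate $n^{-(V+2)/(2V+2)}$ is anticipated for the global minimizer in Remark 11 of Klemelä (2007). The stagewise likelihood estimators of Li and Barron (2000) and Rakhlin, Panchenko, and Mukherjee (2005) have, like (1), a remainder of order $1/M$.

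Sparse approximations which beat $1/M$ exist for compact dictionaries (Makovoz, 1996). The closest algorithmic results are those of Siegel and Xu (2022) and Li and Siegel (2024), who show that the orthogonal greedy algorithm converges as fast as the entropy numbers of the symmetric convex hull. That algorithm minimizes over a linear span. Its coefficients have arbitrary signs and can be arbitrarily large. Our problem is a constrained one: the weights must be nonnegative and sum exactly to one, the dictionary is not symmetric, and the unconstrained minimizer of the empirical risk may lie far outside the hull. The exact constraint makes the estimate a density when the components are densities, and we use it to combine the leading constant one with a fast remainder.

For the constrained problem, conditional gradient methods are known to beat $1/M$ under additional geometric conditions; see Lacoste-Julien and Jaggi (2015) and Pokutta (2026). In a space of finite dimension $m$, Halbey, Welzel, and Pokutta (2027) minimize a general convex function to accuracy $\eta$ with $O(m^2\log(1/\eta))$ searches. Our bound is specific to the quadratic risk. It needs neither geometric conditions nor finite dimension, and in dimension $m$ it gives $O(m\log(1/\eta))$ searches.

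Section 2 defines the estimator. Section 3 contains the oracle inequality, the rates, and the lower bounds. Section 4 works out three examples. The main proofs are in Section 5, a discussion is in Section 6, and the remaining proofs are in the appendices.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L_2(\mathbf R^d)$, and $\operatorname{co}$ for the convex hull. We put $P_ng=n^{-1}\sum_i g(X^i)$, $Pg=\int gf$, and $\nu_n=P_n-P$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

## 2 Definition of the estimator and related methods

### 2.1 Definition of the estimator

Throughout, $f\le B$, $|\phi|\le B$ for all $\phi\in\mathcal D$, and $B_2<\infty$. The $L_2$ diameter of $\mathcal D$ is $\Delta>0$. Selections and suprema are assumed to be measurable.

*$L_2$ empirical risk.* Let

$$
\gamma_n(g)=\|g\|_2^2-2P_ng,\qquad r_g(\phi)=P_n\phi-\langle g,\phi\rangle .
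$$

The linear functional $r_g$ measures correlation with the residual of $g$. Expanding the square gives

$$
\gamma_n(g)-\gamma_n(h)=2r_g(h-g)-\|h-g\|_2^2\le 2r_g(h-g). \tag{2}
$$

*Annealed weights.* Let $\phi_1,\dots,\phi_k\in\mathcal D$ and $\beta>0$. Let $(G_1,\dots,G_k)$ be a centered Gaussian vector with covariances $\langle\phi_i,\phi_j\rangle$. Put

$$
H=\max_{j\le k}\big(\beta P_n\phi_j+\sqrt\beta\,G_j\big),
$$

and let $J$ be the first index attaining the maximum. With expectations taken over the Gaussian vector only, define

$$
Z_k(\beta)=Ee^{-H},\qquad f_{k,\beta}=\sum_{j=1}^k\frac{E[e^{-H}1_{\{J=j\}}]}{Z_k(\beta)}\,\phi_j. \tag{3}
$$

Thus $f_{k,\beta}$ is a convex combination of $\phi_1,\dots,\phi_k$.

**Definition 1.** The *annealed stagewise estimator* $\hat f_n$, with $M\ge2$ components and tolerance $\epsilon>0$, is constructed as follows.

1. Choose $\phi_1\in\mathcal D$ with $\gamma_n(\phi_1)\le\inf_{\mathcal D}\gamma_n+\epsilon$. Put $\beta_1=\Delta^{-2}$.
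2. For $k=1,\dots,M-1$:

   (a) With $g=f_{k,\beta_k}$, choose $\phi_{k+1}\in\mathcal D$ such that
   $$r_g(\phi_{k+1})\ge\sup_{\phi\in\mathcal D}r_g(\phi)-\epsilon/2. \tag{4}$$

   (b) Let $\rho_k=Z_{k+1}(\beta_k)/Z_k(\beta_k)$. Put $\beta_{k+1}=\beta_k$ if $\rho_k\le4/5$, and $\beta_{k+1}=2\beta_k$ if $\rho_k>5/6$. In the remaining case either value is allowed.
3. Let $\hat f_n$ minimize $\gamma_n$ over $\operatorname{co}\{\phi_1,\dots,\phi_M\}$.

*Remark 1 (Computation).* The dictionary is searched $M$ times. The other operations use only $\Delta$, the Gram matrix of the selected functions, and their sample means. Step 3 is a convex quadratic program in $M$ variables. The weights in (3) and the ratio $\rho_k$ are means of $[0,1]$-valued functions under a log-concave law in dimension at most $M$, so they can be approximated by sampling. Exact values are not needed. An $L_2$ error of $\epsilon/(4\Delta)$ in $g$ and a search tolerance of $\epsilon/4$ together imply (4), and step 2(b) needs $\rho_k$ only to constant accuracy.

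### 2.2 Related methods

*Conditional gradient methods.* The search (4) is the one used in boosting and in the Frank–Wolfe algorithm. The fully corrective version of that algorithm takes $g$ to be the minimizer of $\gamma_n$ over the current hull. By Lemma 4(ii) below, this corresponds to $\beta=\infty$. We keep $\beta$ finite and raise it only when a new component has had little effect.

*Centers of gravity.* In the dual problem every selected function contributes a cutting plane; see Bach (2015) for this duality. The function $f_{k,\beta}$ corresponds to the mean of a Gibbs measure built from these planes. Cutting at a mean is the idea of Levin (1965) and Newman (1965), and it rests on the inequality of Grünbaum (1960). Sampling and annealing versions are due to Bertsimas and Vempala (2004) and Kalai and Vempala (2006). Hazan et al. (2018) use cutting planes to produce convex decompositions. The bounds in these works depend on the dimension of the space, and our task is to replace it by an entropy.

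## 3 Error bounds

### 3.1 A non-asymptotic error bound

*Measures of complexity.* The entropy number $e_q(K)$ is the infimum of the radii $r$ such that $K$ can be covered by $2^q$ balls of radius $r$ in $L_2$. Define

$$
a_M=\sup\big\{e_{\lfloor M/200\rfloor}(\operatorname{co}(S)):\ S\subset\mathcal D,\ \#S\le M\big\}
$$

and

$$
\Omega_n=\sup_{g\in\operatorname{co}(\mathcal D)}E_f\sup_{h\in\operatorname{co}(\mathcal D)}\big\{4\nu_n(h-g)-\|h-g\|_2^2\big\}.
$$

The second quantity is an offset complexity in the sense of Liang, Rakhlin, and Sridharan (2015). Since $E_f\nu_n(g)=0$, it never exceeds the variance term of (1).

**Theorem 1.** *The estimator of Definition 1 satisfies*

$$
E_f\|\hat f_n-f\|_2^2\le\inf_{g\in\operatorname{co}(\mathcal D)}\|g-f\|_2^2+\Omega_n+2(400\,a_M)^2+2\epsilon .
$$

The main step is the following deterministic bound.

**Theorem 2.** *For every sample, and for all choices allowed in Definition 1,*

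$$
\gamma_n(\hat f_n)\le\inf_{g\in\operatorname{co}(\mathcal D)}\gamma_n(g)+(400\,a_M)^2+\epsilon .
$$

Both theorems are proved in Section 5. The proof of Theorem 2 uses only the Hilbert space structure and the linearity of $P_n$. It therefore applies to least squares over any bounded convex hull in a Hilbert space.

*Size of the approximation term.* Clearly $a_M\le e_{\lfloor M/200\rfloor}(\operatorname{co}(\mathcal D))$. Because $a_M$ involves only $M$ functions at a time, it can be much smaller than this. Define the Kolmogorov widths

$$
w_m=\inf_{\dim\mathcal E\le m}\ \sup_{\phi\in\mathcal D}\operatorname{dist}(\phi,\mathcal E),
$$

where $\mathcal E$ runs over linear subspaces of $L_2$. Note that $w_0=B_2$. We interpret $2^{-cM/m}$ as zero when $m=0$.

**Proposition 1.**

1. *For every $m\ge0$, $\ a_M^2\le C\big(w_m^2/M+\Delta^22^{-cM/m}\big)$.*
2. *If $\alpha>0$ and $w_m\le A(m+1)^{-\alpha}$ for all $m\ge0$, then $a_M^2\le C_\alpha A^2M^{-1-2\alpha}$.*

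The proof is in Appendix A.

#### 3.1.1 General dictionary

**Corollary 1.** *Let $\Pi$ be the orthogonal projection onto any subspace of $L_2$ of finite dimension $m\ge0$. Then*

$$
\begin{aligned}
E_f\|\hat f_n-f\|_2^2\le{}&\inf_{g\in\operatorname{co}(\mathcal D)}\|g-f\|_2^2+4E_f\sup_{\phi\in\mathcal D}|\nu_n(\phi-\Pi\phi)|+\frac{C}{M}\sup_{\phi\in\mathcal D}\|\phi-\Pi\phi\|_2^2\\
&+\frac{4Bm}{n}+C\Delta^22^{-cM/m}+2\epsilon .
\end{aligned}
$$

*Proof:* Fix an orthonormal basis $\psi_1,\dots,\psi_m$ of the subspace. For $u=h-g$,

$$
4\nu_n(\Pi u)-\|u\|_2^2\le4\sum_i\nu_n(\psi_i)^2,
$$

and the right side has mean at most $4Bm/n$. The remaining part $4\nu_n(u-\Pi u)$ is linear in $u$, and the contribution of $g$ to it has mean zero. This bounds $\Omega_n$. Now apply Theorem 1 and Proposition 1. □

*Remark 2.* The case $m=0$ is (1), apart from the constants in its last two terms. The same estimator satisfies the bound for all subspaces at once. Splitting off a subspace in the variance term is a device of Bousquet, Koltchinskii, and Panchenko (2002). The new point is that it can also be split off in the approximation term.

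#### 3.1.2 Finite dictionary

**Corollary 2.** *Let $N=\#\mathcal D<\infty$. For every $m\ge1$,*

$$
\begin{aligned}
E_f\|\hat f_n-f\|_2^2\le{}&\inf_{g\in\operatorname{co}(\mathcal D)}\|g-f\|_2^2+2\epsilon\\
&+C\left(\frac{B(m+\sqrt m\log N)}{n}+w_m\sqrt{\frac{B\log N}{n}}+\frac{w_m^2}{M}+\Delta^22^{-cM/m}\right).
\end{aligned}
$$

*Proof:* To control supremum norms, we replace $\Pi$ by a regularized projection obtained from an optimal design, as in Kiefer and Wolfowitz (1960). We work in the span of $\mathcal D$. Fix $w>w_m$ and put $\lambda=w^2/m$.

Let the probability vector $\mu$ maximize $\log\det(\Sigma+\lambda I)$, where $\Sigma=\sum_\psi\mu_\psi\,\psi\otimes\psi$. Put $\Gamma=\Sigma(\Sigma+\lambda I)^{-1}$. The eigenvalues of $\Sigma$ after the $m$ largest sum to at most $w^2$, so $\operatorname{tr}\Gamma\le m+w^2/\lambda=2m$. Differentiating towards the point mass at $\phi$ gives

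$$
\langle\phi,z\rangle\le\operatorname{tr}\Gamma\le2m,\qquad\text{where } z=(\Sigma+\lambda I)^{-1}\phi .
$$

Now $\langle\phi,z\rangle=\langle z,\Sigma z\rangle+\lambda\|z\|_2^2$. Also $\phi-\Gamma\phi=\lambda z$ and $\Gamma\phi=\sum_\psi\mu_\psi\langle z,\psi\rangle\psi$. Hence

$$
\|\phi-\Gamma\phi\|_2^2\le2w^2,\qquad \|\phi-\Gamma\phi\|_\infty\le B\big(1+\langle z,\Sigma z\rangle^{1/2}\big)\le3B\sqrt m .
$$

In an eigenbasis of $\Gamma$ we see that $\sup_u\{4\nu_n(\Gamma u)-\|u\|_2^2\}$ has mean at most $4B\operatorname{tr}(\Gamma^2)/n\le 8Bm/n$. As in Corollary 1,

$$
\Omega_n\le 8Bm/n+4E_f\max_{\phi\in\mathcal D}\nu_n(\phi-\Gamma\phi).
$$

For $N$ functions bounded by $b$ and with variances at most $\sigma^2$, Bernstein's inequality bounds the expected maximum of $\nu_n$ by $C(\sigma\sqrt{(\log N)/n}+b(\log N)/n)$. Use this with $\sigma^2=2Bw^2$ and $b=3B\sqrt m$, let $w\downarrow w_m$, and apply Theorem 1 and Proposition 1. □

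### 3.2 Rates of convergence

Let $\mathbb G$ be a base class of functions bounded by $B$, with $L_2$ norms at most $B_2$. Let $\mathcal F$ consist of the densities bounded by $B$ in the $L_2$ closure of $\operatorname{co}(\mathbb G)$. Assume that for some $A,V>0$,

$$
\mathbb G\text{ can be covered by at most }(A/u)^V\text{ balls of }L_2\text{ radius }u,\qquad 0<u\le A. \tag{5}
$$

This is the setting of Corollary 3 of Klemelä (2007). With $M\asymp n^{1/2}$, he obtains the risk $(\log n/n)^{1/2}$ for a net of $\mathbb G$, and $n^{-1/2}$ under a further bracketing condition.

**Corollary 3.** *Assume (5), let $n\ge2$, and put $\delta_n=n^{-(V+2)/(4V+4)}$. Let $\mathcal D$ be a maximal subset of $\mathbb G$ with pairwise distances exceeding $\delta_n$. If $M\ge n^{V/(2V+2)}$ and $\epsilon\le\delta_n^2$, then*

$$
\sup_{f\in\mathcal F}E_f\|\hat f_n-f\|_2^2\le Cn^{-(V+2)/(2V+2)},
$$

*where $C$ depends only on $A,V,B,B_2$. (If $\mathcal D$ has one element, $\hat f_n$ is that element.)*

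*Proof:* Since $\mathcal D$ is a $\delta_n$-net of $\mathbb G$, the bias term is at most $\delta_n^2$. The span of the centers in (5) shows that $w_m\le Am^{-1/V}$ for $m\ge1$. Thus $a_M^2\le CM^{-1-2/V}\le C\delta_n^2$ by Proposition 1. Appendix B shows that $\Omega_n\le C\delta_n^2$. □

Section 4.2 shows that neither the rate nor the order of $M$ can be improved under (5).

### 3.3 Lower bounds

The widths also give lower bounds, for each individual dictionary. Let

$$
R_n^*=\inf_{\check f}\sup_{f\in\operatorname{co}(\mathcal D)}E_f\|\check f-f\|_2^2,
$$

where the infimum is over all estimators.

**Theorem 3.**

1. *If $w_{2M}>0$, there are a set $S\subset\mathcal D$ of $2M$ elements and a function $g\in\operatorname{co}(S)$ whose distance from every convex combination of $M$ elements of $S$ is at least $w_{2M}/(34\sqrt M)$.*
2. *Suppose that the elements of $\mathcal D$ are densities which are at least $b>0$ on a common set and vanish outside it. Then for every $m\ge1$ with $w_m>0$,*
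$$
R_n^*\ge\Big(\frac{n}{bm}+\frac{40\,m}{w_m^2}\Big)^{-1}.
$$

The proof is in Appendix C.

*Remark 3.* Our upper bound on the approximation term holds uniformly over all subdictionaries of $\mathcal D$ and all targets. By part 1, no bound with this property can be of smaller order than $w_{2M}^2/M$, whatever the algorithm. The order $M^{-1-2\alpha}$ is therefore exact, in this sense, for every dictionary with $w_m\asymp m^{-\alpha}$.

**Corollary 4.** *Let $\mathcal D$ be as in Theorem 3(2), with $N=\#\mathcal D<\infty$, and let $n\ge2$. Let $m_n$ be the smallest $m\ge1$ with $w_m\le m/\sqrt n$. Then $m_n\le1+CnR_n^*$. If $M\ge Cm_n\log n$ and $\epsilon\le1/n$, then for every density $f\le B$,*

$$
E_f\|\hat f_n-f\|_2^2\le\inf_{g\in\operatorname{co}(\mathcal D)}\|g-f\|_2^2+C\sqrt{\log N}\,\Big(R_n^*+\frac{\log N}{n}\Big).
$$

*Here $C$ depends only on $b$ and $B$.*

*Proof:* If $m_n\ge2$, Theorem 3(2) with $m=m_n-1$ gives $m_n-1\le(40+1/b)nR_n^*$. Now take $m=m_n$ in Corollary 2, and use $\Delta^2\le2B$ and $2\sqrt{m\log N}\le m+\log N$. □

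Zhang (2013) used widths in a similar way to prove near minimaxity in Gaussian regression. Corollary 4 adds that the number of searches need exceed the effective number of parameters, $1+nR_n^*$, only by a factor of order $\log n$.

## 4 Illustrations

### 4.1 Gaussian mixtures

Let $\mathbb G$ consist of the $N(\mu,\sigma^2I_d)$ densities, with $(\mu,\sigma)$ in a compact box in $\mathbf R^d\times(0,\infty)$. The map from the parameter to $L_2$ extends holomorphically to a complex neighborhood of the box. Truncating its Chebyshev expansion at degree $j$ in each variable gives a subspace of dimension at most $(j+1)^{d+1}$ and an error $Ce^{-cj}$. Thus $w_m\le C\exp(-cm^{1/(d+1)})$, with constants depending on the box and on $d$.

Let $\mathcal D\subset\mathbb G$ be an $n^{-1/2}$-net of polynomial size, and let $\epsilon=1/n$. Corollary 2, with $m$ a large multiple of $(\log n)^{d+1}$, gives the risk $O((\log n)^{d+1}/n)$ on $\mathcal F$ after $O((\log n)^{d+2})$ stages. Nearly parametric rates are known here for global likelihood maximizers (Ghosal and van der Vaart, 2001). With an approximation term $1/M$ they would require nearly $n$ stages.

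### 4.2 Orthogonal perturbations of the uniform density

We adapt the example of Ball and Pajor (1990). Let $\chi_1,\chi_2,\dots$ be orthonormal $\pm1$-valued functions on $[0,1]^d$ with integral zero, and let

$$
\mathbb G=\{1+\tfrac12j^{-1/V}\chi_j:\ j\ge1\}.
$$

The elements with $j\ge(2u)^{-V}$ lie within $u$ of the uniform density, so (5) holds.

Among $2m$ orthonormal vectors, one has squared distance at least $1/2$ from any given $m$-dimensional subspace. After projecting out the constants, this gives $w_m\ge cm^{-1/V}$ for $\mathbb G$, with $c$ depending on $V$. Theorem 3(2), with $m\asymp n^{V/(2V+2)}$, shows that the minimax risk is at least $cn^{-(V+2)/(2V+2)}$.

Next let $f$ be the average of the first $2M$ elements. A mixture of $M$ elements of $\mathbb G$ omits at least $M$ of them, so its squared error is at least $M(2M)^{-2-2/V}/4$. Every $M$-component estimator with the minimax rate must therefore have $M\ge cn^{V/(2V+2)}$.

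### 4.3 A dictionary with three elements

This example shows that the estimator in (1) had to be changed. Let $f=1_{[0,1]}$. Let $\psi_1$ and $\psi_2$ be the $\pm1$-valued Haar functions on $[0,1]$ and $[1,2]$. Put $a^2=1/(M+1)$ and

$$
\mathcal D=\{f+a\psi_1,\ f+\psi_2,\ f-\psi_2\}.
$$

Then $f\in\operatorname{co}(\mathcal D)$. With probability at least $1/2$ we have $t=P_n\psi_1\ge0$. On this event the estimator of Klemelä (2007), run with exact searches, starts at $f+a\psi_1$. Mixing in $f\pm\psi_2$ with weight $p=2/(k+2)$ would change the empirical risk by

$$
p^2-p(2-p)a^2+2pat .
$$

This is positive for $k\le M-1$, since $a^2<1/(k+1)=p/(2-p)$. So the estimate never moves, and its risk is at least $1/(2M+2)$ for every $n$. By Corollary 1 with $m=3$, the risk of $\hat f_n$ is at most $C(1/n+2^{-cM})+2\epsilon$.

## 5 Proofs

We follow $\log Z_k(\beta)$ along the run. It drops by a fixed amount whenever $\beta$ is kept, and the empirical risk is nearly minimal whenever $\beta$ is doubled. Section 5.1 gives the inequalities that control the effect of the doublings. Section 5.2 proves Theorem 2, and Section 5.3 proves Theorem 1.

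### 5.1 Gaussian inequalities

*Notation.* Let $\xi$ be a standard Gaussian vector in $\mathbf R^M$, independent of the other variables, and let $|\cdot|$ be the Euclidean norm. For a nonempty compact convex set $K\subset\mathbf R^M$, put

$$
\kappa(K)=\sup_{a\in K}E\max_{h\in K-a}\{2\langle\xi,h\rangle-|h|^2\}=M-\inf_{a\in K}E\operatorname{dist}^2(\xi,K-a).
$$

The first expression shows that $\kappa(sK)$ is nondecreasing in $s>0$, and that $\kappa(K)$ lies between $0$ and the affine dimension of $K$.

Let $Y$ have a density proportional to $e^{-\Phi}$ with Gaussian tails, where $\Phi$ is locally Lipschitz and $\nabla\Phi$ grows at most linearly. Integration by parts gives, for every Lipschitz vector field $F$,

$$
E\langle\nabla\Phi(Y),F(Y)\rangle=E\operatorname{div}F(Y). \tag{6}
$$

Recall also that $\frac12\operatorname{dist}^2(y,K)$ is convex. Its gradient is $y$ minus the projection of $y$ onto $K$, and this gradient is 1-Lipschitz. The Hessian thus exists almost everywhere and lies between $0$ and $I$.

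The first lemma uses the idea that a tilted Gaussian vector is a Gaussian vector moved within the convex hull of the gradients of the tilt; compare Eldan (2018).

**Lemma 1.** *Let $H$ be a maximum of finitely many affine functions with gradients in $K$. Let $X$ have a density proportional to $\exp(-|x|^2/2-H(x))$. Then*
$$M-E|X-EX|^2\le\kappa(K).$$

*Proof:* Put $a=E\nabla H(X)\in K$. By (6) with constant fields, $EX=-a$. Let $U=X+a$, $K_0=K-a$, and $v=\nabla H(X)-a\in K_0$. Then $X+\nabla H(X)=U+v$. For $0\le\theta\le1$ define

$$
Q_\theta(y)=\operatorname{dist}^2(y,(1-\theta)K_0),\qquad Y_\theta=\theta U+\sqrt{1-\theta^2}\,\xi .
$$

Let $0<\theta<1$, and let $(1-\theta)h^*$ be the projection of $y$ onto $(1-\theta)K_0$. Then $\nabla Q_\theta(y)=2(y-(1-\theta)h^*)$. The optimality condition for the projection gives

$$
\partial_\theta Q_\theta(y)=\langle\nabla Q_\theta(y),h^*\rangle=\max_{h\in K_0}\langle\nabla Q_\theta(y),h\rangle. \tag{7}
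$$

Write $\tau=E\operatorname{tr}\nabla^2Q_\theta(Y_\theta)$. Applying (6) to $X$ and to $\xi$, we get

$$
E\langle U+v,\nabla Q_\theta(Y_\theta)\rangle=\theta\tau,\qquad E\langle\xi,\nabla Q_\theta(Y_\theta)\rangle=\sqrt{1-\theta^2}\,\tau .
$$

Since $dY_\theta/d\theta=U-\theta\xi/\sqrt{1-\theta^2}$, the terms containing $\tau$ cancel in the derivative. By (7),

$$
\frac{d}{d\theta}EQ_\theta(Y_\theta)=E\big[(\partial_\theta Q_\theta)(Y_\theta)-\langle\nabla Q_\theta(Y_\theta),v\rangle\big]\ge0 .
$$

Comparing the endpoints gives $E|U|^2\ge E\operatorname{dist}^2(\xi,K_0)\ge M-\kappa(K)$. □

The next lemma bounds $\kappa$, integrated over all scales, by a covering at a single scale. This is why Theorem 2 has no logarithmic loss. The proof uses the Wills functional in the integral form of Hadwiger (1975). Identity (8) is known from Lotz et al. (2020). Related comparisons with local Gaussian widths and covering numbers are given by Mourtada (2025) and by Pathak and Zhivotovskiy (2026).

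**Lemma 2.** *If $K$ is covered by $2^q$ balls of radius $r$, then for every $s>0$,*

$$
\int_0^s\kappa(tK)\,\frac{dt}{t}\le3\big(q\log2+sr\sqrt M\big).
$$

*Proof:* Let $\Phi(y)=\frac12\operatorname{dist}^2(y,sK)$ and $W_K(s)=(2\pi)^{-M/2}\int e^{-\Phi}$. Then $W_K(s)\to1$ as $s\to0$. Let $Y$ have a density proportional to $e^{-\Phi}$. Let $\bar Y$ be its projection onto $sK$, and put $R=Y-\bar Y=\nabla\Phi(Y)$.

By (6), $ER=0$ and $E\langle R,Y\rangle=M$. Also $s\,\partial_s\Phi(Y)=-\langle R,\bar Y\rangle$. Hence

$$
\omega(s):=s\,(\log W_K)'(s)=E\langle R,\bar Y\rangle=M-E|R|^2. \tag{8}
$$

We claim that $\kappa(sK)\le3\omega(s)$. Fix $a\in sK$ and let $Q=\operatorname{dist}^2(\cdot,sK-a)$. The point $\bar Y$ maximizes $\langle R,\cdot\rangle$ over $sK$, so $Q(R)\ge|R|^2-2\langle R,\bar Y-a\rangle$. Therefore

$$
EQ(R)\ge M-3\omega(s).
$$

For $0<\theta<1$ put $R_\theta=\theta R+\sqrt{1-\theta^2}\,\xi$. The field

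$$
F(y)=E\,\nabla Q\big(\theta\nabla\Phi(y)+\sqrt{1-\theta^2}\,\xi\big)
$$

is a smooth map with bounded derivative, composed with the Lipschitz map $\nabla\Phi$. Apply (6) to $Y$ with this field, and then to $\xi$. This gives

$$
\frac{d}{d\theta}EQ(R_\theta)=\theta\,E\operatorname{tr}\big[\nabla^2Q(R_\theta)\,(\nabla^2\Phi(Y)-I)\big]\le0,
$$

because $\nabla^2Q\ge0$ and $\nabla^2\Phi\le I$. Thus $EQ(\xi)\ge EQ(R)\ge M-3\omega(s)$, which proves the claim. Integrating the claim, we obtain

$$
\int_0^s\kappa(tK)\,\frac{dt}{t}\le3\log W_K(s).
$$

For the unit ball $\mathbb B$, identity (8) reads $\omega(s)=sE|R|=M-E|R|^2$. It follows that $E|R|^2\le M$ and $\omega(s)\le s\sqrt M$, so $\log W_{\mathbb B}(s)\le s\sqrt M$. Finally, $e^{-\Phi}$ is at most the sum of the corresponding functions for the covering balls. Hence $W_K(s)\le2^qW_{\mathbb B}(sr)$. □

The last lemma is a form of Grünbaum's inequality; see Lovász and Vempala (2007) for linear $u$.

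**Lemma 3.** *Let $X$ have a log-concave density, and let $u$ be convex with $E|u(X)|<\infty$. Then $\Pr(u(X)\le Eu(X))\ge1/e$.*

*Proof:* The function $F(t)=\Pr(u(X)\le t)$ is a marginal of a log-concave function of $(x,t)$, so it is log-concave (Prékopa, 1973). Since $\Pr(F(u(X))\le z)\le z$ for $0\le z\le1$, Jensen's inequality gives

$$
\log F(Eu(X))\ge E\log F(u(X))\ge\int_0^1\log z\,dz=-1. \qquad\square
$$

### 5.2 Empirical risk of the annealed stagewise estimator

Fix the sample and a complete run of the algorithm. Identify an $M$-dimensional subspace of $L_2$ containing $\phi_1,\dots,\phi_M$ with $\mathbf R^M$. We may then take $G_j=\langle\xi,\phi_j\rangle$ in (3). Put

$$
K_k=\operatorname{co}\{\phi_1,\dots,\phi_k\},\qquad\kappa_\beta=\kappa(\sqrt\beta K_M),\qquad \mathcal I(\beta)=\int_0^\beta\frac{\kappa_t}{2t}\,dt .
$$

We have $\kappa_\beta\le M-1$. By the monotonicity of $\kappa_\beta$ and by Lemma 2, for every $r>e_q(K_M)$,

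$$
\kappa_\beta\le3\big(\mathcal I(2\beta)-\mathcal I(\beta)\big),\qquad \mathcal I(\beta)\le3\big(q\log2+r\sqrt{\beta M}\big). \tag{9}
$$

**Lemma 4.** *Let $k\le M$, $\beta>0$, and $g=f_{k,\beta}$. There is a number $T=T_k(\beta)\le\kappa_\beta$ such that:*

(i) $\ (\log Z_k)'(\beta)=\gamma_n(g)/2-T/(2\beta)$;

(ii) $\ \gamma_n(g)\le\min_{K_k}\gamma_n+2T/\beta$;

(iii) *if $k<M$ and $Z_{k+1}(\beta)/Z_k(\beta)>4/5$, then $r_g(\phi_{k+1}-g)\le(T+1)/\beta$.*

*Proof:* Let $A_j(x)=\beta P_n\phi_j+\sqrt\beta\langle x,\phi_j\rangle$ and $H=\max_{j\le k}A_j$. Let $X$ be as in Lemma 1, and let $J$ be the first maximizing index at $X$. Then $g=E\phi_J$, and $\nabla H(X)=\sqrt\beta\phi_J$ almost surely. In particular $EX=-\sqrt\beta g$.

Define $T=M-E|X-EX|^2$. Lemma 1 gives $T\le\kappa_\beta$. By (6) with $F(x)=x-EX$,

$$
T=\sqrt\beta\,E\langle X-EX,\phi_J\rangle=\sqrt\beta\,E\langle X,\phi_J\rangle+\beta\|g\|_2^2. \tag{10}
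$$

Differentiation under the integral gives $(\log Z_k)'(\beta)=-P_ng-E\langle X,\phi_J\rangle/(2\sqrt\beta)$. Together with (10), this is (i).

By (10) we also have $EH(X)=\beta r_g(g)+T$, while $EA_j(X)=\beta r_g(\phi_j)$. So for all $j\le M$,

$$
E[H(X)-A_j(X)]=T-\beta r_g(\phi_j-g). \tag{11}
$$

For $j\le k$ the left side is nonnegative. Thus $r_g(h-g)\le T/\beta$ for $h\in K_k$, and (2) gives (ii).

For (iii), suppose that $r_g(\phi_{k+1}-g)>(T+1)/\beta$. The function $u=H-A_{k+1}$ is convex, and $Eu(X)<-1$ by (11). Lemma 3 yields

$$
\frac{Z_{k+1}(\beta)}{Z_k(\beta)}=E\min\{1,e^{u(X)}\}\le1-\frac1e\Big(1-\frac1e\Big)<\frac45 . \qquad\square
$$

*Proof of Theorem 2:* Write $\hat\gamma=\gamma_n(\hat f_n)$ and $\gamma^*=\inf_{\operatorname{co}(\mathcal D)}\gamma_n$. We may assume that $\hat\gamma>\gamma^*+\epsilon$. Define

$$
L_k(\beta)=\log Z_k(\beta)-\beta\hat\gamma/2 .
$$

This function is locally Lipschitz for $\beta>0$, and it tends to $0$ as $\beta\to0$. Since $\hat\gamma$ is the minimum of $\gamma_n$ over $K_M$, Lemma 4(i) gives $L_M'(t)\ge-\kappa_t/(2t)$. Therefore

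$$
L_M(\beta_M)\ge-\mathcal I(\beta_M). \tag{12}
$$

*The first stage.* For a convex combination $h=\sum_i\lambda_i\psi_i$ of elements of $\mathcal D$,

$$
\sum_i\lambda_i\gamma_n(\psi_i)-\gamma_n(h)=\frac12\sum_{i,j}\lambda_i\lambda_j\|\psi_i-\psi_j\|_2^2\le\frac{\Delta^2}2 .
$$

It follows that

$$
\hat\gamma\le\gamma_n(\phi_1)\le\gamma^*+\epsilon+\Delta^2/2. \tag{13}
$$

Since $\log Z_1(\beta)=\beta\gamma_n(\phi_1)/2$ and $\beta_1=\Delta^{-2}$, we get $L_1(\beta_1)\le1/4$.

*Stages at which $\beta$ is kept.* Here $\rho_k\le5/6$, so

$$
L_{k+1}(\beta_{k+1})-L_k(\beta_k)=\log\rho_k\le-1/6. \tag{14}
$$

*Stages at which $\beta$ is doubled.* Here $\rho_k>4/5$. Write $\beta=\beta_k$. By (2), (4) and Lemma 4(iii),

$$
\hat\gamma\le\gamma_n(f_{k,\beta})\le\gamma^*+\epsilon+2(\kappa_\beta+1)/\beta. \tag{15}
$$

In particular, $\min_{K_{k+1}}\gamma_n-\hat\gamma\le2(\kappa_\beta+1)/\beta$. Parts (i) and (ii) of Lemma 4 now give, for $\beta\le t\le2\beta$,

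$$
L_{k+1}'(t)\le\frac{\kappa_\beta+1}{\beta}+\frac{T_{k+1}(t)}{t}-\frac{T_{k+1}(t)}{2t}\le\frac{\kappa_\beta+1}{\beta}+\frac{\kappa_t}{2t}.
$$

Integrate this over $[\beta,2\beta]$, and use $\rho_k\le1$ and (9). The result is

$$
L_{k+1}(\beta_{k+1})-L_k(\beta_k)\le1+4\big(\mathcal I(\beta_{k+1})-\mathcal I(\beta_k)\big). \tag{16}
$$

*Counting the stages.* Let $\ell$ be the number of doublings, so that $\beta_M=2^\ell\Delta^{-2}$. Summing (14) and (16), and comparing with (12), we obtain

$$
-\mathcal I(\beta_M)\le\frac14-\frac{M-1-\ell}{6}+\ell+4\mathcal I(\beta_M).
$$

Let $q=\lfloor M/200\rfloor$. By (9), after letting $r\downarrow a_M$,

$$
M\le\frac52+7\ell+90\,q\log2+90\,a_M\sqrt{\beta_MM}. \tag{17}
$$

Moreover, (15) at the last doubling, or (13) if $\ell=0$, gives

$$
\hat\gamma-\gamma^*-\epsilon\le4M/\beta_M. \tag{18}
$$

Covering the segments between pairs of dictionary elements shows that $a_M\ge2^{-q-1}\Delta$. There are three cases.

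If $M<200$, then $a_M\ge\Delta/2$, and the theorem follows from (13).

If $M\ge200$ and $\ell\ge M/32$, then

$$
4M/\beta_M\le4M\,2^{-M/32}\Delta^2\le16M\,2^{M/100-M/32}a_M^2\le400\,a_M^2 .
$$

If $M\ge200$ and $\ell<M/32$, the first three terms on the right side of (17) sum to at most

$$
\Big(\frac1{80}+\frac7{32}+\frac{90\log2}{200}\Big)M<0.55\,M .
$$

Thus $90\,a_M\sqrt{\beta_MM}\ge0.45\,M$, that is, $4M/\beta_M\le(400\,a_M)^2$.

In the last two cases the theorem follows from (18). □

### 5.3 Oracle inequality

*Proof of Theorem 1:* Let $f^*$ be the projection of $f$ onto the $L_2$ closure of $\operatorname{co}(\mathcal D)$. For every $h\in\operatorname{co}(\mathcal D)$,

$$
\|h-f^*\|_2^2\le \mathcal R(h):=\|h-f\|_2^2-\|f^*-f\|_2^2. \tag{19}
$$

Fix $\zeta>0$ and a nonrandom $g\in\operatorname{co}(\mathcal D)$ with $\mathcal R(g)\le\zeta$. Put $\eta=(400a_M)^2+\epsilon$. Since $\gamma_n(h)=\|h-f\|_2^2-\|f\|_2^2-2\nu_n(h)$, Theorem 2 gives

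$$
\mathcal R(\hat f_n)\le2\nu_n(\hat f_n-g)+\eta+\zeta .
$$

The estimator lies in $\operatorname{co}(\mathcal D)$, so (19) applies to it. Also $\|\hat f_n-f^*\|_2\le\Delta$ and $\|g-f^*\|_2\le\sqrt\zeta$. Hence

$$
\|\hat f_n-g\|_2^2\le\mathcal R(\hat f_n)+2\Delta\sqrt\zeta+\zeta .
$$

Adding twice the first inequality to the second, we get

$$
\mathcal R(\hat f_n)\le4\nu_n(\hat f_n-g)-\|\hat f_n-g\|_2^2+2\eta+3\zeta+2\Delta\sqrt\zeta .
$$

Take expectations and let $\zeta\to0$. □

## 6 Discussion

A stagewise mixture estimator need not pay $1/M$ for using $M$ components. With annealed weights, the geometry that makes the convex hull easy to estimate also makes it quick to search. As with the estimator of Klemelä (2007), the variance bound does not depend on $M$, so $M$ only has to be large enough.

The improvement has costs. The weights require Gaussian integrals in dimension up to $M$, and our bounds count dictionary searches, not arithmetic operations. The numerical constants are large, so (1) can be the better bound for small $M$. We have not studied the estimator by simulation.

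## Appendix A: Proof of Proposition 1

Let $K=\operatorname{co}(S)$ with $\#S\le M$, and let $q=\lfloor M/200\rfloor$. We use two standard covering bounds.

* By Maurey's argument (Pisier, 1981), the convex hull of at most $M$ points of norm at most $a$ is within $a/\sqrt t$ of the set of averages of $t$ of these points. For $t\le M$ there are at most $\binom{M+t-1}{t}\le(2eM/t)^t$ such averages.
* For $u\ge1$, a ball in dimension $m$ is covered by $(3u)^m$ balls whose radius is smaller by the factor $u$.

Since $a_M\le\min(\Delta,w_0)$, it suffices to treat $M$ larger than a constant. In part 2 this constant, and $C$, may depend on $\alpha$.

*Part 1.* Let $w>w_m$. Let $\Pi$ project onto a subspace of dimension at most $m$ which is within $w$ of every element of $\mathcal D$. Taking $t=\lfloor cM\rfloor$ with $c$ small, we cover $(I-\Pi)K$ by at most $2^{q/2}$ balls of radius $Cw/\sqrt M$. The set $\Pi K$ is covered by at most $2^{q/2}$ balls of radius $3\Delta2^{-q/(2m)}$. Add the two covers and let $w\downarrow w_m$.

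*Part 2.* Sums of nearly optimal subspaces give nested subspaces $\mathcal E_0=\{0\}\subset\mathcal E_1\subset\cdots$ with $\dim\mathcal E_j\le2^j$ and $\sup_\phi\operatorname{dist}(\phi,\mathcal E_j)\le CA2^{-j\alpha}$. Let $\Pi_j$ be their projections. For $m=2^l\le M$,

$$
K\subset\sum_{j<l}(\Pi_{j+1}-\Pi_j)K+(I-\Pi_l)K .
$$

To the $j$th summand apply the first covering bound with $t=2^j$, and then the second with $u=(M/t)^{\alpha+1}$. The resulting radius is at most $CAM^{-\alpha-1/2}(t/M)^{1/2}$. To the last summand apply the first bound with $t=m$, which gives the radius $CAm^{-\alpha-1/2}$.

The radii sum to at most $CAm^{-\alpha-1/2}$. The logarithm of the number of balls is at most

$$
C\sum_{j\le l}2^j\log(2eM/2^j)\le Cm\log(2eM/m).
$$

This is at most $q\log2$ when $m$ is the largest power of two below $c_\alpha M$, with $c_\alpha$ small enough. □

## Appendix B: The variance term in Corollary 3

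We use three standard results.

* If a subset of a Hilbert space is covered by $(A'/u)^V$ balls of radius $u$ for all $0<u\le A'$, then the $u$-entropy of its convex hull is at most $C_V(A'/u)^p$, where $p=2V/(V+2)$ (Carl, 1997).
* If two Gaussian processes have the same mean function, the one whose increments have larger variances has the larger expected supremum (Vitale, 2000).
* For a centered Gaussian process, the expected supremum is at most a constant times Dudley's entropy integral. The variance of the supremum is at most the largest variance of the process (Boucheron, Lugosi, and Massart, 2013).

Write $\delta=\delta_n=n^{-1/(2+p)}$, $\|h\|_n^2=P_nh^2$, and $N=\#\mathcal D$. By (5), $\log N\le C\log n$. Fix $g\in\operatorname{co}(\mathcal D)$. All suprema below are over $h\in\operatorname{co}(\mathcal D)-g$, so that $|h|\le2B$.

*Symmetrization.* We follow the offset method of Liang, Rakhlin, and Sridharan (2015). Let $u(t)=4t+t^2/(2B)$, which is 6-Lipschitz on $[-2B,2B]$. Since $Ph^2\le B\|h\|_2^2$,

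$$
4\nu_n(h)-\|h\|_2^2\le\nu_n(u\circ h)-\frac{P_nh^2+Ph^2}{2B}.
$$

Introduce an independent copy of the sample and independent signs $\sigma_i$. The offset is symmetric in the two samples, so the expected supremum is at most

$$
2E\sup_h\Big\{\frac1n\sum_i\sigma_iu(h(X^i))-\frac{\|h\|_n^2}{2B}\Big\}.
$$

By Jensen's inequality we may replace $\sigma_i$ by $\sqrt{\pi/2}\,\xi_i$, with $\xi_i$ standard Gaussian. Gaussian comparison and $6\sqrt{\pi/2}\le8$ then give the bound

$$
E\sup_h\Big\{\frac{16\,G(h)}{\sqrt n}-\frac{\|h\|_n^2}{B}\Big\},\qquad G(h)=\frac1{\sqrt n}\sum_i\xi_ih(X^i). \tag{20}
$$

*Empirical distances.* Let $\Lambda$ be the maximum of $1$ and the ratios $\|\phi-\psi\|_n/\|\phi-\psi\|_2$ over distinct $\phi,\psi\in\mathcal D$. The variable $Y=(\phi-\psi)^2(X^1)/\|\phi-\psi\|_2^2$ has mean at most $B$ and lies in $[0,b]$, where $b=4B^2/\delta^2$. Hence $Ee^{Y/b}\le e^{2B/b}$. Bounding the maximum of the exponentials by their sum gives

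$$
E\Lambda^2\le1+2B+\frac{2b\log N}{n}\le C .
$$

*Localization.* Condition on the sample. In the norm $\|\cdot\|_n$, the set $\mathcal D$ satisfies the covering condition with $A'=2\Lambda A$. Let $S=\sup\{G(h):\|h\|_n\le\delta\}\ge0$. Then

$$
ES\le C\Lambda^{p/2}\delta^{1-p/2},\qquad ES^2\le(ES)^2+\delta^2 .
$$

The index set is convex and contains zero, so $G(h)\le S\max(1,\|h\|_n/\delta)$. The supremum in (20) is therefore at most

$$
\frac{16S}{\sqrt n}+\frac{64BS^2}{n\delta^2}.
$$

Since $n=\delta^{-2-p}$ and $p<2$, this has conditional mean at most $C\Lambda^2\delta^2$. Averaging over the sample gives $\Omega_n\le C\delta^2$. □

## Appendix C: Proof of Theorem 3

Suppose that $w_m>0$, and let $0<\theta<1$. Choose $m+1$ elements of $\mathcal D$ whose simplex has at least $\theta$ times the supremum of all such $m$-dimensional volumes. Each facet lies in a linear subspace of dimension at most $m$. Replacing the opposite vertex by other elements of $\mathcal D$ shows that every vertex has distance at least $w=\theta w_m$ from the affine hull of the other vertices.

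*Part 1.* Take $m=2M-1$ and $\theta=0.98$, and let $S$ be the set of vertices. Let $g=\sum_{\phi\in S}\lambda_\phi\phi$, with $\lambda$ uniform on the simplex. Fix $S'\subset S$ with $\#S'=M$.

The distance from $g$ to the affine hull of $S'$ is $\|\sum_{\phi\notin S'}\lambda_\phi v_\phi\|_2$, where $v_\phi$ is $\phi$ minus its projection onto that affine hull. The Gram–Schmidt lengths of these $M$ vectors are all at least $w$. So the distance is at most $r$ only if $(\lambda_\phi)_{\phi\notin S'}$ lies in an ellipsoid of volume at most $(2\pi e/M)^{M/2}(r/w)^M$.

The density of this random vector is at most $(2M-1)!/(M-1)!\le(2M)^M$, and there are at most $4^M$ choices of $S'$. The probability that some distance is at most $r$ is thus at most

$$
\big(8\sqrt{2\pi eM}\;r/w\big)^M .
$$

This is less than one for $r=w_{2M}/(34\sqrt M)$.

*Part 2.* Parametrize the simplex isometrically as $f_t=\phi_0+\sum_{i=1}^mt_i\psi_i$, with orthonormal $\psi_i$. Projecting an estimator onto the affine hull does not increase its loss, so it suffices to estimate $t$. The Fisher information of one observation has trace $\sum_i\int\psi_i^2/f_t\le m/b$.

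We use the van Trees inequality (Gill and Levit, 1995). For a smooth prior density $p$ vanishing on the boundary, it bounds the Bayes risk below by

$$
\frac{m^2}{nm/b+\int|\nabla p|^2/p}.
$$

Let $\lambda_0,\dots,\lambda_m$ be the barycentric coordinates, so that $|\nabla\lambda_j|\le1/w$. Take $p$ proportional to $\prod_j\lambda_j^2$. Both $p$ and $\nabla p$ vanish on the boundary, and each $\lambda_j$ has the Beta$(3,3m)$ distribution. Integration by parts gives

$$
\int\frac{|\nabla p|^2}{p}=2\sum_{j=0}^m|\nabla\lambda_j|^2E\lambda_j^{-2}\le\frac{(m+1)(3m+1)(3m+2)}{w^2}\le\frac{40m^3}{w^2}.
$$

Letting $\theta\to1$ completes the proof. □
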